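# The Additional Memory That Makes General Caching Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *general caching problem*, pages have arbitrary sizes and fault costs. Let $M$ be the cache size and $S$ the largest page size. Albers, Arora and Khanna showed that $O(S)$ additional memory allows a constant-factor offline approximation. We ask how much additional memory a polynomial-time algorithm needs in order to lose nothing in cost.

Our first result is that $O(S\log(2M/S))$ additional memory suffices to match the optimum, and even the fractional optimum, on request sequences of any length. For a factor of $1+\epsilon$, additional memory $O(S\log(2/\epsilon))$ suffices. Whether $O(S)$ suffices for optimal cost remains open.

Our second result locates the threshold for *contiguous* caches, where a page occupies a fixed block of consecutive cells until it is evicted. For every fixed $\eta>0$, it is NP-hard to match the optimal contiguous solution using $S(M/S)^{2/3-\eta}$ additional memory. A polynomial-time algorithm shows that the exponent $2/3$ is best possible. The same threshold holds for additive approximation of dynamic storage allocation.

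## 1 Introduction

A cache for files or web objects holds items that differ both in size and in the cost of fetching them. The online version of the resulting replacement problem is understood up to constant factors [4, 1]. The offline version is strongly NP-hard [11], even with page sizes 1, 2 and 3 [15], and it has a 4-approximation [5].

A single object is usually tiny compared with the cache. This led Albers, Arora and Khanna [2] to give the algorithm a few pages' worth of additional memory. When costs equal sizes, they match the optimum with $S$ additional memory, where $S$ is the largest page size. With $O(S/\epsilon)$ additional memory they obtain a factor of $1+\epsilon$ for unit costs and $4+\epsilon$ for arbitrary costs. Cristi and Wiese [12] studied multiplicative resource augmentation and obtained optimal cost for special cost functions.

For arbitrary costs one can group the sizes geometrically and use total unimodularity in each group, as in [10]. This gives a factor of $1+\epsilon$ with $O(S/\epsilon)$ additional memory, or optimal cost with $O(\sqrt{MS})$, where $M$ is the cache size. We improve the dependence on $1/\epsilon$ and on $M/S$ exponentially.

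These results assume that any pages of total size at most $M$ fit in the cache. If each page must occupy consecutive addresses, this is no longer true, because the free space becomes fragmented. Choosing addresses for a fixed schedule of loads and evictions is the NP-hard *dynamic storage allocation* problem [16]. Buchsbaum, Karloff, Kenyon, Reingold and Thorup [9] showed that $O(M^{6/7}S^{1/7})$ additional memory always suffices for it. They also gave instances that need nearly $\sqrt{MS}$.

Such instances do not limit approximation algorithms, since the optimal solution suffers from fragmentation too. We determine, up to a factor $(M/S)^{o(1)}$, how much additional memory an efficient algorithm needs when it is compared with an optimum that must also store pages contiguously.

### 1.1 Problem Statement and Results

The input is a capacity $M$ and a request sequence $\sigma_1,\sigma_2,\dots$. Each page $p$ has a positive integer size $\mathrm{SIZE}(p)$ and a positive cost $\mathrm{COST}(p)$. The largest size is $S\le M$. The cache starts empty, page $\sigma_t$ must be present at time $t$, and each load of $p$ costs $\mathrm{COST}(p)$. This is the *General Model*. The *Bit Model* has $\mathrm{COST}=\mathrm{SIZE}$, and the *Fault Model* has $\mathrm{COST}=1$.

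**The Memory Models:** We consider two kinds of cache.

1. A **standard cache** holds any set of pages of total size at most $M$. Its optimal cost is $\mathrm{OPT}(M)$.
2. A **contiguous cache** is an array of $M$ cells. When $p$ is loaded it receives $\mathrm{SIZE}(p)$ consecutive cells, which it keeps until it is evicted. Moving a page means evicting and reloading it. The optimal cost is $\mathrm{OPT_c}(M)$.

Let $\mathrm{OPT_{LP}}(M)$ be the value of the linear relaxation in Section 2.1. Then $\mathrm{OPT_{LP}}(M)\le\mathrm{OPT}(M)\le\mathrm{OPT_c}(M)$. Let $C_0$ be the cost of loading every requested page once. Logarithms are to base 2.

**THEOREM 1.1.** *For a standard cache in the General Model, one can find in polynomial time*

1. *a solution of cost at most $\mathrm{OPT_{LP}}(M)$ that uses $M+O(S\log(2M/S))$ memory;*
2. *for any $0<\epsilon\le1$, a solution of cost at most $(1+\epsilon)\mathrm{OPT_{LP}}(M)$ that uses $M+O(S\log(2/\epsilon))$ memory.*

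Contiguous caches behave very differently.

**THEOREM 1.2.** *For every fixed $0<\eta<2/3$, it is NP-hard to distinguish instances with $\mathrm{OPT_c}(M)=C_0$ from instances with*
$$\mathrm{OPT_c}\big(M+\lfloor S(M/S)^{2/3-\eta}\rfloor\big)>C_0 .$$
*This holds in the Bit and Fault Models, even if each page is requested twice and all sizes are polynomially bounded and within a factor 2 of each other.*

The exponent cannot be raised.

**THEOREM 1.3.** *For a contiguous cache in the General Model, one can find in polynomial time a solution of cost at most $\mathrm{OPT_{LP}}(M)$ that uses memory*
$$M+O\big(S(M/S)^{2/3}\log^{2/3}(2M/S)\big).$$

We prove the last two theorems for dynamic storage allocation (Theorems 3.1 and 4.1) and then translate them to caching.

### 1.2 Ideas and Techniques

Theorem 1.1 rests on a discrepancy bound for weighted intervals. The halving argument of Bohus [8] gives an error logarithmic in the number of intervals, and hence in the length of the request sequence. We make the error logarithmic in the *local* load. We split the intervals into two sequences of small nested sets, and sign each set so that its error has one sign at all times. Each set can then push back against the error left by the sets around it.

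Theorem 1.2 amplifies one unit of infeasibility into many, without the PCP theorem. In a nearly full memory, new pages must take over the cells of the pages they replace, so a cell can be made to remember a color. We give each cell two colors, one read before time 0 and the other after it. With $q$ colors there are $q^2$ pairs, and this forces the memory to break into many short compartments. Small changes in page sizes then test linear equations in all compartments at once. If the equations have no short integral solution, the compartments waste space.

### 1.3 Organization

Section 2 develops the rounding procedure and proves Theorem 1.1. Section 3 gives the reduction behind Theorem 1.2. Section 4 proves Theorem 1.3, and Section 5 discusses what remains open.

## 2 Rounding with Logarithmic Additional Memory

### 2.1 The LP Formulation

A *job* $j$ is an open time interval $I_j$ with a size $s_j>0$. It is *alive* at the times in $I_j$. The *load* of a set of jobs at time $t$ is the total size of those alive at $t$, and its *depth* at $t$ is their number.

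For each two consecutive requests to a page $p$, at times $t<t'$, create a job with interval $(t,t')$, size $\mathrm{SIZE}(p)$ and cost $c_j=\mathrm{COST}(p)$. Setting $x_j=1$ means keeping $p$ between the two requests. The relaxation of [2] is
$$\text{minimize } C_0+\sum_j c_j(1-x_j)$$
subject to $0\le x_j\le1$ and
$$\mathrm{SIZE}(\sigma_t)+\sum_{j:\,t\in I_j}s_jx_j\le M\qquad\text{for every request time } t.$$

### 2.2 Two Decompositions

The first lemma is the familiar bound on minimal interval covers; see, e.g., [5].

**LEMMA 2.1.** *Let $J$ be a set of jobs of size at most $h$, and let $r\ge h$. One can efficiently find a subset $R$, called an $r$-rim, whose load is at most $4r$ at all times, and at least $r$ whenever a job of $J\setminus R$ is alive.*

*Proof.* Let $R$ be inclusion-minimal subject to $\mathrm{load}_R(t)\ge\min\{r,\mathrm{load}_J(t)\}$ for all $t$. The lower bound follows.

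By minimality, each $j\in R$ has a time $t_j\in I_j$ with $\mathrm{load}_R(t_j)<r+h$. Fix $t$ and consider the jobs of $R$ alive at $t$. Those with $t_j\le t$ are all alive at the largest such $t_j$, so their total size is less than $r+h$. The same holds for those with $t_j>t$. □

Call a sequence of job sets *nested* if each set has a *window*: an open interval that contains its jobs and contains no endpoint of a job in an earlier set. Every earlier job then either covers the window or misses it.

The next lemma is in the spirit of the colorings with small components of Alon et al. [3], the critical times of [9], and the pillars of Davies and McCarty [14, 13].

**LEMMA 2.2.** *A set of jobs of depth at most $\omega$ can be efficiently partitioned into two nested sequences. In each set of either sequence, all jobs are hit by some $2\omega+1$ points. In particular, each set has at most $3\omega^2$ jobs.*

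*Proof.* We build a tree of windows, whose root is the whole line. Given a window $U$ that contains a job, let $X$ consist of one point of some job contained in $U$, together with all endpoints in $U$ of the jobs assigned to the parent of $U$. Assign to $U$ the jobs that are contained in $U$ and contain a point of $X$. The children of $U$ are the components of $U\setminus X$ that contain a job.

Suppose a job assigned to $U$ has an endpoint in a child $U'$. Since the job contains a point of $X$, it has only one endpoint in $U'$ and contains an end of $U'$. There are at most $2\omega$ such jobs. Hence $|X|\le2\omega+1$ at every node.

By the choice of $X$, a window contains no endpoint of a job assigned to an ancestor at distance two or more. Unrelated windows are disjoint. So the nodes at even distance from the root, listed in order of that distance, form a nested sequence, and so do the nodes at odd distance. □

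### 2.3 Balancing Weighted Intervals

Given signs $\chi_j\in\{-1,1\}$, the *signed load* at time $t$ is $\sum_{j:\,t\in I_j}\chi_js_j$. In this subsection all sizes are at most $h$. We begin with the argument of [8].

**LEMMA 2.3.** *Any $N$ jobs can be efficiently signed so that the signed load always has absolute value at most $6h(1+\log N)$.*

*Proof.* Start from $\chi=0$ and keep $\chi\in[-1,1]^N$. Suppose $r$ coordinates lie strictly between $-1$ and $1$. Sort the $2r$ endpoints of these jobs, putting right endpoints first in ties. Give a left endpoint the term $\chi_js_j$ and a right endpoint the term $-\chi_js_j$. The contribution of these jobs at any time is a prefix sum of the list.

Keep fixed the prefix sums of lengths $4,8,12,\dots$, and move the $r$ coordinates to a vertex of the resulting polytope. There are at most $r/2$ equations, so at most $r/2$ coordinates remain fractional. Each prefix sum is within three terms of a fixed or empty one, and so changes by at most $6h$. There are at most $1+\log N$ rounds. □

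**LEMMA 2.4.** *Any set of jobs can be efficiently signed so that the signed load at each time $t$ has absolute value $O(h\log(2+\omega(t)))$, where $\omega(t)$ is the depth at $t$.*

*Proof.* First suppose the depth is at most $\omega$ everywhere. Apply Lemma 2.2 and put $r=6h(1+\log(3\omega^2))$. In each set, give the jobs of an $r$-rim the sign $-1$, and sign the other jobs by Lemma 2.3. The signed load of the set then lies in $[-5r,0]$ at all times. Reversing all its signs would put it in $[0,5r]$.

Process each nested sequence in order. The signed load of the earlier sets is constant on the current window. Reverse the signs of the current set exactly when this constant is negative. The total for the sequence stays in $[-5r,5r]$. The two sequences together give the bound $10r=O(h\log 2\omega)$.

For the local bound, put $r_i=2^{2^i}$. For $i=0,1,\dots$, let layer $i$ be an $r_i$-rim of the remaining jobs, computed as if all sizes were 1. Layer $i$ has depth at most $4r_i$, so it can be signed with error $O(2^ih)$. If a job of layer $i\ge1$ is alive at $t$, then $\omega(t)\ge r_{i-1}$, that is, $2^i\le2\log\omega(t)$. Summing over the layers alive at $t$ proves the lemma. □

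### 2.4 Rounding for the General Model

We now round one binary digit at a time, following Lovász, Spencer and Vesztergombi [17].

**THEOREM 2.1.** *Consider $N$ jobs of size at most $S$, a rational vector $x\in[0,1]^N$, and a rational vector $c$ with entries of any sign. Put $\ell(t)=\sum_{j:\,t\in I_j}s_jx_j$. In polynomial time one can find $y\in\{0,1\}^N$ with $c\cdot y\le c\cdot x$ and*
$$\Big|\sum_{j:\,t\in I_j}s_j(y_j-x_j)\Big|=O\big(S\log(2+\ell(t)/S)\big)\qquad\text{for all } t.$$

*Proof.* Let $B=\lceil\log N\rceil$. Round each $x_j$ to a neighboring multiple of $2^{-B}$, in a direction that does not increase the cost. This changes each load by at most $S$. Now treat separately each class of jobs with sizes in $(h/2,h]$, where $h=S2^{-i}$.

For $\beta=B,\dots,1$, take the jobs of the class for which $2^\beta x_j$ is odd, and sign them by Lemma 2.4. Add $2^{-\beta}\chi$ or $-2^{-\beta}\chi$ to $x$, whichever does not increase the cost. The coordinates stay in $[0,1]$ and become multiples of $2^{-\beta+1}$.

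Fix $t$, and let $\lambda$ be 2 plus the current fractional load of the class at $t$, measured in units of $h$. At most $2^{\beta+1}\lambda$ of the signed jobs are alive at $t$. Hence step $\beta$ changes $\lambda$ by $O(2^{-\beta}(\beta+\log\lambda))$.

In particular, step $\beta$ multiplies $\lambda$ by at most $1+O(\beta2^{-\beta})$. So $\lambda$ never exceeds a constant times its initial value, which is $O(2^i(2+\ell(t)/S))$. The total error of the class is therefore
$$O\big(S2^{-i}(i+\log(2+\ell(t)/S))\big).$$
Summing over $i$ completes the proof. □

*Proof of Theorem 1.1.* Let $x$ be an optimal LP solution. For part 1, apply Theorem 2.1 to $x$ with costs $-c_j$. At each request time $\ell(t)\le M$.

For part 2, let $z=1-x$ be the vector of eviction fractions. Evict every job with $z_j\ge1/(1+\epsilon)$. Decide which other jobs to evict by applying Theorem 2.1 to $(1+\epsilon)z$ with costs $c_j$. The total cost is at most $(1+\epsilon)\mathrm{OPT_{LP}}(M)$.

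If the LP evicts volume $eS$ of these other jobs at time $t$, then we evict at least
$$(1+\epsilon)eS-O(S\log(2+2e))\ \ge\ eS-O(S\log(2/\epsilon)).$$
So we use at most $O(S\log(2/\epsilon))$ more memory than the LP. □

## 3 Hardness for Contiguous Caches

A *placement* of jobs with integer sizes gives each job $j$ a block of $s_j$ consecutive cells, so that jobs alive at a common time receive disjoint blocks.

**THEOREM 3.1.** *Fix $0<\eta<2/3$. Given jobs with maximum load $M$ and largest size $S$, it is NP-hard to distinguish whether they can be placed in $M$ cells or cannot be placed in $M+\lfloor S(M/S)^{2/3-\eta}\rfloor$ cells. This holds even if all endpoints are distinct and all sizes are polynomially bounded and within a factor 2 of each other.*

Theorem 1.2 follows at once. Make each job a page that is requested at its two endpoints. A contiguous solution costs $C_0$ exactly when it loads every page once, and such a solution exists exactly when a placement does.

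### 3.1 A System of Equations

For a nonnegative vector $f$, write $|f|$ for the sum of its entries. We need a homogeneous system for which it is hard to decide whether a short integral solution exists. We use local consistency equations in the style of Sherali and Adams [19]. The decoding of short lists is a simple relative of the argument of Barto and Kozik [6].

**LEMMA 3.1.** *Fix an integer $\gamma\ge1$. Consider inputs consisting of an integer matrix $A$, a positive rational vector $g$, and integers $w$ and $n$ written in unary, such that*

- *$Ag=0$, the vector $ng$ is integral, $|g|\ge1$, and $\frac34|g|\le w\le|g|$;*
- *$n$ is at least $\gamma|g|$, both dimensions of $A$, and the absolute value of every entry of $A$.*

*It is NP-hard to distinguish the following two cases.*

- **Yes:** *some integer vector $f$ has $0\le f\le g$, $Af=0$ and $|f|=w$.*
- **No:** *the only integer vector $f\ge0$ with $Af=0$ and $|f|\le2\gamma|g|$ is $f=0$.*

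*Proof.* We reduce from 3SAT. Put $r=3\gamma+1$. Call an assignment to at most $r$ variables *legal* if it falsifies no clause. Let $N_0$ be the number of legal assignments, and $w_0$ the number of sets of at most $r$ variables. We may assume that each such set has a legal assignment, since otherwise the formula is visibly unsatisfiable. Thus $w_0\le N_0$. Put $Y=3N_0+6$.

There is one unknown $f(\alpha)$ for each legal $\alpha$, and there are three more unknowns $f(\star),f(\circ),f(\bullet)$. For each legal $\alpha$ on fewer than $r$ variables and each variable it leaves unassigned, let $E$ be the set of legal extensions of $\alpha$ to that variable. Impose
$$f(\alpha)+(|E|-1)f(\circ)=\sum_{\alpha'\in E}f(\alpha').\tag{3.1}$$
Also impose $f(\star)=Yf(\emptyset)$ and $f(\circ)=3\gamma Yf(\bullet)$.

Let $g(\star)=Y$ and $g(\bullet)=1/(3\gamma Y)$, and let all other entries of $g$ be 1. Then $Ag=0$ and $|g|\le4Y/3$. Take $w=Y+w_0$, and let $n$ be the least multiple of $3\gamma Y$ that is at least both dimensions of $A$. The listed conditions hold, and $n$ is polynomially bounded.

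Given a satisfying assignment, set $f=1$ on its restrictions, $f(\star)=Y$, and $f=0$ elsewhere. This gives the Yes case.

Conversely, let $f\ge0$ be a nonzero integral solution with $|f|\le2\gamma|g|<3\gamma Y$. Then $f(\bullet)=f(\circ)=0$ and $f(\emptyset)<3\gamma$. By (3.1), extending an assignment cannot increase $f$. In particular $f(\emptyset)\ge1$.

Start from $\alpha=\emptyset$. While some variable gives two extensions of $\alpha$ with positive value, pass to one of them. Each step decreases $f(\alpha)$, so we stop with $\alpha$ on at most $3\gamma-2$ variables. Now every other variable has exactly one value that extends $\alpha$ positively. These values complete $\alpha$ to a full assignment $\tau$.

For any clause, (3.1) extends $\alpha$ to the variables of that clause with positive value. The extension agrees with $\tau$, because all its restrictions have positive value. It is legal, so $\tau$ satisfies the clause. □

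### 3.2 The Instance

Fix an integer $m\ge9$ with $(2m-10)/(3m+1)\ge2/3-\eta$. Take an input of Lemma 3.1 with $\gamma=4^{m+2}$. Note that $n\ge\gamma>64m$. Define
$$q=n^m,\qquad p=2n^2,\qquad s=p(q+1),\qquad M=q^3|g|\,s,\qquad D=sq^2/n^9 .$$
We will show that $M$ cells suffice in the Yes case and that $M+D$ cells do not suffice in the No case.

The column indices $k$ of $A$ are called *letters*. The $q$ elements of $\{1,\dots,n\}^m$ are called *colors*. A *unit* is a set of $q$ jobs of size $s$. It has the same total size as $q+1$ jobs of size $s-p=pq$.

**The Middle Jobs:** These are the jobs alive at time 0. For each ordered pair of colors $(u,v)$ there are $w$ units of *type* $(u,v)$. For each color $v$ there are also $q(|g|-w)$ *surplus* units of type $(v,v)$. Each color is thus the first color of $q|g|$ units and the second color of $q|g|$ units. The load at time 0 is $M$.

After time 0, the instance is a sequence of *replacements*. A replacement first ends some jobs and then starts some new ones, all at distinct times. The first $q$ replacements form the *handover*. For each color $v$, one replacement ends the middle jobs whose second color is $v$. For every letter $k$ it starts $qg_k$ units with *label* $(v,k)$.

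**The Tests:** A *test* is a vector $a$ indexed by the letters. It is either a row of $A$, or has $a_k=-p$ for one letter $k$ and is zero elsewhere. There are at most $2n$ tests. To *convert* color $v$ to test $a$, we do the following.

1. If $a$ has the single entry $a_k=-p$, replace the $q^2g_k$ jobs labeled $(v,k)$ by $q(q+1)g_k$ jobs of size $s-p$.
2. If $a$ is a row of $A$, make two sweeps over the letters. In increasing order of $k$, replace the jobs labeled $(v,k)$ by equally many jobs of size $s+\min\{a_k,0\}$. Then, in decreasing order of $k$, replace them by equally many jobs of size $s+a_k$.

New jobs inherit the label of the jobs they replace. After the conversion, the jobs labeled $(v,k)$ have size $s+a_k$. The total size of color $v$ is unchanged; for a row this uses $Ag=0$.

**The Rounds:** After the handover there is one *round* $(i,d)$ for each $1\le i\le m$ and $1\le d\le n$. Its *active* colors are those with $v_i=d$. For each test $a$ in turn, the round converts the active colors to $a$, one after another. The moment when all have been converted is the *checkpoint* of $a$. The round then undoes these conversions, by the inverse replacements in reverse order.

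Before time 0, the instance is the mirror image of this construction, with first colors in place of second colors. There are thus two *sides*, with $2mn$ rounds in all. Since $m$ is fixed, the instance has polynomial size.

The *rest times* are time 0 and the moment just after each replacement, reading outward from 0 on either side. The load never exceeds $M$. It equals $M$ at the start of every round and at every checkpoint. At any rest time at most one color is partly converted. That color has $q^2|g|$ jobs, each shortened by at most $n$. So the load at every rest time is at least $M-n^2q^2\ge M-D$.

### 3.3 The Yes Case

**LEMMA 3.2.** *In the Yes case the jobs can be placed in $M$ cells.*

*Proof.* Divide the memory into blocks: one for the $w$ units of each pair $(u,v)$, and one for the surplus units of each color. We describe the placement after time 0; the other side is symmetric.

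In the handover, fill each pair block with $f_k$ units of each letter $k$, and each surplus block with $q(g_k-f_k)$ units. Arrange the letters in increasing order. This fills every block exactly and uses all the new jobs. Both $f$ and $q(g-f)$ are nonnegative integer vectors in the kernel of $A$.

A conversion of the first kind is done in place, unit by unit. For a conversion of the second kind, put each new group in the first sweep as far left in its block as possible. Sizes do not grow in this sweep, so the group does not reach the later letters.

In the second sweep, put each new group as far right in its block as possible. Sizes do not shrink in this sweep, and by the kernel condition the final sizes fill the block exactly. So the group does not reach the earlier letters. To undo a conversion, run through the same positions backwards. □

### 3.4 The No Case

Suppose that in the No case the jobs have been placed in $M+D$ cells. At most $2D$ cells are free at any rest time.

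Call a cell *stable* if it is covered at every rest time. Each side has at most $q(1+8mn^2)$ replacements, so there are at most $20mqn^2$ rest times. The number $Z$ of unstable cells therefore satisfies
$$Z\le40mqn^2D\le qn^3D\le M/8.\tag{3.2}$$

When a replacement ends the job covering a stable cell, one of the jobs it starts must cover that cell. Hence a stable cell of type $(u,v)$ at time 0 keeps color $v$ on the later side and color $u$ on the earlier side. On each side it also keeps the letter it receives in the handover.

Jobs of inactive colors stay in place throughout a round. A *compartment* of the round is a maximal interval of cells not covered by these jobs. A stable cell lies in a compartment of a round exactly when its color is active. So it lies in exactly $2m$ compartments, one for each side and each coordinate $i$.

Call a compartment *short* if it has at most $W=\gamma|g|qs$ cells. Note that $W\le nqs$.

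**LEMMA 3.3.** *In some round, the short compartments have total length at least $M/(8mn)$.*

*Proof.* Call a stable cell *deep* if none of its compartments is short. Since $D+W\le M$, we can cut the memory into at most $2M/W$ segments of at most $W$ cells each.

Fix a segment, a side and a coordinate $i$. The corresponding compartment of a deep cell in the segment contains the first or the last cell of the segment. Suppose $y<y'$ are deep cells whose compartments both contain the first cell. Then $y$ lies in the compartment of $y'$, so their colors agree in coordinate $i$. The same holds for the last cell. Thus coordinate $i$ takes at most two values on the deep cells of the segment. Over all $2m$ choices of side and coordinate, these cells have at most $4^m$ types.

A type $(u,v)$ with $u\ne v$ covers $wqs\le|g|qs$ cells at time 0. So the number of deep cells with such types is at most
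$$\frac{2M}{W}\cdot4^m|g|qs=\frac M8 .$$
These types cover $(q^2-q)wqs\ge M/2$ cells in all. By (3.2), at least $M/4$ of those cells are stable and not deep. Each of them lies in a short compartment of one of the $2mn$ rounds. □

Next we show that a short compartment must contain free or unstable cells in proportion to its length.

**LEMMA 3.4.** *Consider a short compartment with $x$ cells, of which $z$ are unstable. Let $F$ be the number of its free cells, summed over the start of its round and all checkpoints of that round. Then*
$$x\le4n^3(sF+nz).$$

*Proof.* Put $\rho=F/q+nz/(qs)$. We must show that $x\le4n^3\rho qs$. Since $x\le nqs$, we may assume $\rho<1/(4n^2)$.

Let $qs\varphi_k$ be the number of stable cells with letter $k$ in the compartment. Then $|\varphi|\le\gamma|g|\le n$.

At the checkpoint of a test $a$, let the compartment contain $N_k$ jobs with letter $k$. They cover all its stable cells with that letter and no other stable cells. Hence
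$$N_k(s+a_k)=qs\varphi_k+e_k,\qquad e_k\ge0,\qquad\sum_ke_k\le z.\tag{3.3}$$
At the start of the round every job has size $s$. Counting the $x$ cells modulo $s$ at these two moments shows that
$$\sum_ka_kN_k\ \text{ is within } F \text{ of a multiple of } s.\tag{3.4}$$

First let $a$ be the test with $a_k=-p$. Since $s-p=pq$, equation (3.3) gives $pN_k=s\varphi_k+e_k/q$. By (3.4), $\varphi_k$ is within $F/s+z/(qs)\le\rho$ of an integer $f_k\ge0$.

Now let $a$ be a row of $A$. By (3.3), $N_k=q\varphi_k+(e_k-a_kN_k)/s$. Also $\sum_kN_k\le2x/s\le2nq$. Therefore
$$\Big|\sum_ka_kN_k-q\,(a\cdot\varphi)\Big|\le\frac{nz}s+\frac{2n^3q}s .$$
Since $q|a\cdot\varphi|\le qn^2<s/2$, the multiple of $s$ nearest to $q(a\cdot\varphi)$ is 0. With (3.4) this gives
$$|a\cdot\varphi|\le\rho+2n^3/s\le\rho+\tfrac14 .$$
It follows that $|a\cdot f|\le\rho+\frac14+n^2\rho<1$, and so $a\cdot f=0$.

Thus $Af=0$ and $|f|\le\gamma|g|+n\rho\le2\gamma|g|$. In the No case this forces $f=0$. Consequently
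$$x=qs|\varphi|+z\le n\rho qs+z\le4n^3\rho qs.\qquad\square$$

*Proof of Theorem 3.1.* Sum Lemma 3.4 over the short compartments of the round given by Lemma 3.3. Exactly $D$ cells are free at the start of the round and at each of its at most $2n$ checkpoints. Using (3.2) and $s\le4n^2q$, we get
$$\frac M{8mn}\le4n^3\big(s(2n+1)D+qn^4D\big)\le8n^7qD .$$
So $M\le64mn^8qD<n^9qD=q^3s\le M$, a contradiction. Hence $M+D$ cells do not suffice in the No case.

All sizes lie between $s-p$ and $s+n$, so they are polynomially bounded and within a factor 2 of each other. Moreover $s\le S\le2s$, which gives $D/S\ge n^{2m-10}$ and $M/S\le n^{3m+1}$. By the choice of $m$, we have $D\ge S(M/S)^{2/3-\eta}$. Together with Lemma 3.2, this proves the theorem. □

## 4 A Matching Algorithm for Contiguous Caches

To show that Theorem 3.1 has the right exponent, we combine the boxing method of Buchsbaum et al. [9] with the decompositions of Section 2.2.

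A *box* is a time interval together with a height, inside which some jobs are placed. A box can itself be treated as a job whose size is its height. We allow real addresses. For integer sizes, rounding all final addresses down preserves disjointness.

**LEMMA 4.1.** *Consider jobs with sizes in $[h_0,h]$ and load $\ell(t)\le L$. Put $\Lambda=\log(2L/h_0)$, and let $b\ge4$. The jobs can be efficiently placed in boxes of height $H=bh$ whose total height at each time $t$ is at most*
$$(1+6/b)\,\ell(t)+O(b^2h\Lambda^2).$$

*Proof.* A *pile* is a set of jobs with a common point. Apply Lemma 2.2 with $\omega\le L/h_0$, and split each set by binary search on its hitting points. The jobs containing the median point form a pile of level 1, and we recurse on both sides of that point. There are $O(\Lambda)$ levels, and the piles of one level in one set have disjoint windows.

This partitions the jobs into $O(\Lambda)$ nested sequences of piles. It suffices to box one such sequence with additive term $O(b^2h\Lambda)$.

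*Forming chains.* Sort a pile by left endpoint and cut it greedily into groups. The first job of a group is its *leader*. Let $V$ be the total size of the pile's jobs up to and including the leader. Add further jobs to the group as long as their total size is at most $V/b$. Extend each of them backwards to the leader's left endpoint.

At any time, at most one group contributes extensions, and all jobs up to its leader are then alive. So the load grows by a factor of at most $1+1/b$. No new endpoints arise, and the sequence stays nested.

The value $V$ grows by a factor of more than $1+1/b$ from one leader to the next. Hence each pile has at most $\kappa=O(b\Lambda)$ groups. Each group is now a *chain*, meaning that its intervals are ordered by inclusion. Put $Q=\kappa H$.

*Filling boxes.* We process the piles in order. In every box, the occupied space will at all times be an initial segment. Call a box *roomy* at time $t$ if it is alive with free height at least $2h$. The *spare space* at $t$ is the total free height of the roomy boxes. We maintain that the spare space never exceeds $10Q$. When we reach a pile, the existing boxes and their contents are constant on its window.

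To *stack* a chain, put its jobs, longest first, on top of the contents of a box. Move to another box when the next job does not fit. Each box is used by at most one chain of the pile. A newly opened box takes the time interval of its first job.

Suppose a chain is stacked in new boxes. Its alive jobs always form a prefix of the chain, so at most one of these boxes is roomy at any time. Stacking any part of the pile in new boxes therefore adds at most $Q$ to the spare space.

If the spare space on the window is less than $9Q$, stack the whole pile in new boxes. Otherwise take a $Q$-rim of the pile. Its total size is at most $4Q$, since its jobs have a common point. Stack the rim in existing roomy boxes, and stack the rest in new boxes.

The rim fits. A roomy box that we leave because a job does not fit has received at least half of its free height. At most $\kappa$ boxes are left because a chain ends. Running out of boxes would thus imply that the spare space was less than $2\cdot4Q+Q=9Q$.

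Whenever one of the new boxes is alive, the rim has load at least $Q$, and it has reduced the spare space by at least that much. So the invariant is preserved.

Finally, suppose $K$ boxes are alive at a time when the original load of the sequence is $\ell$. Then $K(H-2h)\le(1+1/b)\ell+10Q$. This gives $KH\le(1+6/b)\ell+20Q$, and $Q=O(b^2h\Lambda)$. □

**THEOREM 4.1.** *Jobs with integer sizes at most $S$ and load at most $L$, where $L\ge S$, can be placed in polynomial time in $L+O\big(S(L/S)^{2/3}\log^{2/3}(2L/S)\big)$ cells.*

*Proof.* Scale so that $S=1$. We may assume that $L$ is an integer larger than a suitable constant.

We first remove very small jobs. Put $b_i=L^{2^i}$, and let $i$ run down to 0, starting from the least index for which all sizes exceed $b_i^{-8}$. In step $i$, apply Lemma 4.1 with $b=b_i$ to the jobs with sizes in $(b_i^{-8},b_i^{-4}]$. Treat the resulting boxes, of height $b_i^{-3}$, as jobs. All sizes now exceed $b_i^{-4}$, as the next step requires.

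As long as the load is at most $2L$, step $i$ increases it by $O(L/b_i+b_i^{-2}\log^2b_i)$. These increases sum to $O(1)$. We end with load $L+O(1)$ and all sizes in $(L^{-4},1]$.

Apply Lemma 4.1 once more, with $b=\lceil(L/\log^2L)^{1/3}\rceil$. The boxes have total height at most $L+O(L^{2/3}\log^{2/3}L)$ at all times. They all have the same height, so an optimal coloring of their intervals places them with no further loss. □

*Proof of Theorem 1.3.* Take the solution from part 1 of Theorem 1.1. For each maximal stay of a page in the cache, from time $t$ through time $t'$, create a job with interval $(t-\frac12,t'+\frac12)$. These jobs have load at most $M+O(S\log(2M/S))$. Theorem 4.1 assigns them addresses, and the cost is unchanged. □

## 5 Concluding Remarks

For standard caches, we have not determined whether $O(S)$ additional memory suffices for optimal cost. By the proof of Theorem 2.1, it would be enough to replace the logarithm in Lemma 2.3 by a constant. The existence of such signs would follow from the unsplittable flow conjecture of Morell and Skutella [18] with error any constant times the largest demand. The original form of that conjecture, with constant 1, is false [7].

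Theorem 2.1 does not require uniform capacities, so it also applies to unsplittable flow on a path. Suppose every demand is at most $\delta$ times the smallest capacity. Scaling down and rounding gives an integrality gap of $1+O(\delta\log(1/\delta))$ as $\delta\to0$, compared with $1+O(\sqrt\delta)$ from [10].

For contiguous caches, Theorem 1.2 concerns exactly optimal cost. It would be interesting to know how the threshold moves when a fixed factor $1+\epsilon$ in cost is allowed.
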